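# Variable selection in Gaussian function-on-scalar regression: the exact cost of pre-whitening under low effective rank

Claude

*Autonomous unpublished manuscript*

Pre-whitening with an estimated covariance gives the group minimax concave penalty (MCP) an oracle property when the number of predictors $p$ and the number of grid points $D$ are fixed. We allow both to exceed the number of curves $n$. The coefficient functions lie in the span of a fixed number of basis functions. The errors are Gaussian, consisting of white noise plus a component of effective rank $o(n)$ whose eigenvalues may be arbitrarily large. Under restricted eigenvalue, sparsity and minimum signal conditions, an explicit estimator selects the true predictors and is asymptotically normal. Its variance is asymptotically at most

$$\rho(D/n)=\frac{(1+\sqrt{D/n})^2}{1+2\sqrt{D/n}}$$

times that of an oracle that knows both the predictors and the covariance. No estimator achieves a smaller factor uniformly, even when the correlated component has rank one. For independent standard normal predictors, of which $p^{o(1)}$ are active, the same factor gives the sharp selection threshold: a squared whitened signal of $2\rho(D/n)\log p/n$.

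**Keywords:** group MCP; minimax efficiency; pre-whitening; principal components

## 1 Introduction

When curves are regressed on many scalar predictors, the errors within each curve are usually strongly correlated. Using this correlation can greatly improve both selection and estimation. The covariance has to be learned from the data, however, and curves are often recorded at more points than there are subjects. This article determines how much of the benefit survives in that situation.

We consider the model

$$y_i(t)=\sum_{j=1}^p x_{ij}\beta_j(t)+\epsilon_i(t),\qquad i=1,\dots,n,$$

observed on a common grid of $D$ points. Each $\beta_j$ is a linear combination of $K$ given basis functions, and $K$ is fixed. If the $D\times K$ matrix $\Phi$ holds the basis functions on the grid, then

$$Y=XB\Phi^T+E, \tag{1}$$

where the rows of $E$ are independent with covariance $\Sigma$. We write $B_j\in\mathbb R^K$ for the $j$th row of $B$, and put $S=\{j:B_j\ne0\}$ and $s=|S|\ge1$.

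Chen, Goldsmith & Ogden (2016) proposed to whiten (1) with an estimate of $\Sigma$ and then apply the group version of the MCP (Zhang, 2010). They used either the raw residual covariance or a principal component estimate of the form "low rank plus white noise". For fixed $p$ and $D$, and a $\sqrt n$-consistent estimate of $\Sigma$, they proved that some local minimizer is sparse and has the limit law of generalized least squares with known $S$ and $\Sigma$.

Later theory has mostly treated large $p$ and whitening separately. Barber et al. (2017) obtained rates for a function-on-scalar lasso with exponentially large $p$. Fan & Reimherr (2017) proved an oracle property for Gaussian errors, under an irrepresentable condition and $\min_{j\in S}\|\beta_j\|^2\gg s^2\log p/n$. Parodi & Reimherr (2018) added smoothing. These papers allow infinite-dimensional coefficient functions, but they do not whiten with an estimated covariance.

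Perrot-Dockès et al. (2018) proved sign consistency of a whitened lasso with growing $D$. They require fixed $p$, a well-conditioned $\Sigma$ and a covariance estimate with error $O_p\{(nD)^{-1/2}\}$, which they verify for AR(1) errors. Guha Niyogi & Zhong (2024) used estimated eigenfunctions to construct $\sqrt n$-consistent estimators of constant coefficients. Sharp selection thresholds under white noise are studied by Ndaoud & Tsybakov (2020) and Butucea et al. (2023).

Closest in technique is the literature on spiked covariances. Sample principal components miss factors whose strength, relative to the noise, is below $\sqrt{D/n}$ (Baik et al., 2005; Paul, 2007). Donoho & Ghorbani (2018) derived minimax eigenvalue shrinkage for a condition number loss, with guarantees for portfolio weights. Goldberg et al. (2022) corrected the leading sample eigenvector for use in minimum variance weights.

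Our main contribution is an oracle theorem for pre-whitening in which $p$ and $D$ may both greatly exceed $n$, together with the exact minimax loss of efficiency, $\rho(D/n)$. We assume Gaussian errors made of white noise plus a component of effective rank $o(n)$. We need no consistent estimate of $\Sigma$, no bound on its condition number and no smoothness of its eigenfunctions. For comparison, if $D/n\to c<1$, whitening with the raw covariance inflates the variance by $1/(1-c)$ (Rao, 1967). That factor diverges as $c\to1$, whereas $\rho(1)=4/3$ and $\rho(100)<6$. The optimal factor is attained by adding $K$ directions to the leading principal components.

Section 2 describes the estimator and its oracle properties. Section 3 gives the lower bounds and the sharp selection threshold, and Section 4 discusses limitations. All proofs are in the Supporting information at the end.

## 2 Methodology

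### 2.1 Estimation for models with known covariance

Throughout, the errors are centred Gaussian and $\Sigma$ is non-singular. We assume that $\Phi$ has full column rank, and reparametrize so that its columns are orthonormal. Complete it to an orthogonal matrix $(\Phi,\Phi_\perp)$ and put

$$z_i=\Phi^Ty_i,\qquad u_i=\Phi_\perp^Ty_i .$$

The vector $u_i$ contains no signal, but it predicts the noise in $z_i$. For a subspace $\mathcal M\subset\mathbb R^{D-K}$ with basis matrix $\Psi$,

$$z_i=B^Tx_i+\Gamma^T\Psi^Tu_i+e_i,\qquad e_i\sim\mathcal N(0,V_{\mathcal M}), \tag{2}$$

where $e_i$ is independent of $\Psi^Tu_i$ and

$$a^TV_{\mathcal M}a=\min_{q\in\mathcal M}\operatorname{var}(a^Tz_i-q^Tu_i). \tag{3}$$

This is the covariance adjustment of Rao (1967). The choice $\mathcal M=\{0\}$ gives ordinary least squares, with $V_{\mathcal M}=\Phi^T\Sigma\Phi$. The whole space gives generalized least squares, with

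$$V=(\Phi^T\Sigma^{-1}\Phi)^{-1}.$$

The oracle that knows $S$ and $\Sigma$ has covariance $(X_S^TX_S)^{-1}\otimes V$.

The gain from whitening can be large. Suppose that $K=1$ and $\Sigma=I+Dgg^T$, where $g$ is a unit vector at $45^\circ$ to $\Phi$. Then $\Phi^T\Sigma\Phi=1+D/2$, while $V<2$.

For a positive definite matrix $A$, write $\|b\|_A^2=b^TA^{-1}b$. Thus $\|B_j\|_V$ is the norm of the whitened coefficient function $\Sigma^{-1/2}\Phi B_j$.

### 2.2 Estimation for models with unknown covariance

Given $N$ error curves, let $Z$ and $U$ be the matrices with rows $z_i^T$ and $u_i^T$. For an integer $L\ge1$, define

$$\mathcal M_0=\operatorname{span}\{L\text{ leading right singular vectors of }U\},\qquad \mathcal M_1=\mathcal M_0+\operatorname{col}(U^TZ). \tag{4}$$

Both are taken to be the whole space if $D-K\le L$. The principal components in $\mathcal M_0$ capture strong factors. The $K$ additional directions are the first directions of partial least squares (Helland, 1990), and they recover part of the factors that principal components miss.

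For a set $T$ of predictors and an integer $n'$, the *refit on $T$* is computed as follows.

1. Choose, from $X_T$ alone, an orthonormal basis $O$ of $\operatorname{col}(X_T)^\perp$. Use the rows of $O^TY$ as residual curves.
2. Set $n'$ of these curves aside. Compute $\mathcal M_1$, with basis $\Psi$, from the others.
3. On the $n'$ reserved curves, regress $z$ on $\Psi^Tu$ by least squares. This gives coefficients $\hat\Gamma$ and a residual covariance $\hat V$.
4. With $\hat W=\Phi-\Phi_\perp\Psi\hat\Gamma$, return $\hat B_T=(X_T^TX_T)^{-1}X_T^TY\hat W$ and set the other rows to zero.

### 2.3 Iterative algorithm for variable selection

Because $\mathcal M_0$ depends only on $U$, it can be computed before anything is known about $B$. Selection proceeds in three steps.

1. Compute $\mathcal M_0$, with basis $\Psi_0$, from the first $\lfloor n/2\rfloor$ curves. On the remaining $n_2$ curves, regress $z_i$ and $x_i$ on $\Psi_0^Tu_i$. Call the residual matrices $\bar Z$ and $\bar X$.

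2. Start from $A=\bar Z^T\bar Z/n_2$. Let $\tilde B$ minimize
$$\frac1{2n_2}\|(\bar Z-\bar XB')A^{-1/2}\|_F^2+\sum_{j=1}^pw_j\|B'_j\|_A \tag{5}$$
over $B'$, with all $w_j=\lambda$. Put $\tilde A=(\bar Z-\bar X\tilde B)^T(\bar Z-\bar X\tilde B)/n_2$. Stop if $A\preceq2\tilde A$. Otherwise replace $A$ by $(A+\tilde A)/2$ and repeat.

3. Keep the final $A$ and start from $B^{(0)}=0$. Let $B^{(k+1)}$ minimize (5) with $w_j=(\lambda-\|B_j^{(k)}\|_A/\gamma)_+$. Stop when two successive iterates agree, and let $\hat S$ be their support.

Step 2 is a damped version of the alternating scheme of Chen et al. (2016). Step 3 is the local linear approximation (Zou & Li, 2008) for the pre-whitened group MCP with parameters $\lambda$ and $\gamma$.

Our estimator $(\hat B,\hat V)$ is the refit on $\hat S$, computed from all $n$ curves. If a step is undefined or does not stop, the output may be set arbitrarily.

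### 2.4 Oracle properties

Everything except $K$, $\gamma>0$ and the constant $\kappa$ below may depend on $n$. Put $\rho_n=\rho(D/n)$. The function $\rho$ is increasing and satisfies $(1+\sqrt c)/2\le\rho(c)\le1+\sqrt c$. We require the following conditions.

1. The design is deterministic, with columns $X_j$ of norm at most $\kappa\sqrt n$. Its last $n_2$ rows, $X^{(2)}$, satisfy
$$\|v\|\le\kappa\big\{n^{-1/2}\|X^{(2)}v\|+(\log(2p)/n)^{1/2}\|v\|_1\big\}\quad\text{for all }v\in\mathbb R^p.$$

2. $n\lambda^2/\log(2p)\to\infty$ and $s\lambda^2\to0$.

3. The errors are Gaussian with $\Sigma=G+\sigma^2I$, where $\sigma>0$ and $G\succeq0$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$. The effective rank
$$d_n=\sum_k\min\{1,\nu_k/(\rho_n\sigma^2)\}$$
and the tuning integers satisfy $d_n=o(L)$, $L+\log p=o(n')$ and $n'=o(n)$.

4. $\min_{j\in S}\|B_j\|_V/(\rho_n^{1/2}\lambda)\to\infty$.

Suitable tuning sequences exist whenever

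$$d_n=o(n),\qquad s\log(2p)=o(n),\qquad \min_{j\in S}\|B_j\|_V^2\gg\rho_n\log(2p)/n.$$

The condition $d_n=o(n)$ holds in each of the following cases:

- $\Sigma$ is any non-singular matrix and $D=o(n)$.
- $G$ has rank $o(n)$ and $D$ is arbitrary.
- $\nu_k=O(\sigma^2Dk^{-a})$ for some $a>1$, and $D=o(n^{2a-1})$. For Brownian motion on a regular grid with fixed $\sigma$, this allows $D=o(n^3)$.

**Theorem 1 (Estimation consistency).** *Under Assumptions 1–4,*

$$\max_{j\le p}\|\hat B_j-B_j\|_V=O_p\big\{(\rho_n\log(2s)/n)^{1/2}\big\}.$$

**Theorem 2 (Oracle property).** *Under Assumptions 1–4, the following hold.*

*(1) Sparsity: $P(\hat S=S)\to1$.*

*(2) Asymptotic normality: for any non-zero deterministic $s\times K$ matrices $Q$,*

$$\frac{\operatorname{tr}\{Q^T(\hat B_S-B_S)\}}{[\operatorname{tr}\{Q^T(X_S^TX_S)^{-1}Q\hat V\}]^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(3) Efficiency: $\{1-o_p(1)\}V\preceq\hat V\preceq\{1+o_p(1)\}\rho_nV$.*

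If $D=o(n)$, then $\rho_n\to1$ and the oracle variance is attained. For fixed $p$, $D$, $B$ and $\Sigma$, Assumptions 2 and 4 reduce to $\lambda\to0$ and $\sqrt n\lambda\to\infty$. We then recover, for Gaussian errors, the conclusions of Chen et al. (2016).

Since $V_{\mathcal M}\preceq\Phi^T\Sigma\Phi$ for every $\mathcal M$, the proofs also show that $\hat V\preceq\{1+o_p(1)\}\Phi^T\Sigma\Phi$. For the same reason, Assumption 4 may be replaced by $\min_{j\in S}\|B_j\|_{\Phi^T\Sigma\Phi}/\lambda\to\infty$. The guarantees therefore remain useful when whitening has little to offer.

## 3 Optimality

### 3.1 Lower bounds

Let $\mathcal C$ be the set of covariances $I+gg^T$ with $g\in\mathbb R^D$. All of them have $d_n\le1$.

**Theorem 3 (Minimax lower bounds).** *Let the errors be Gaussian, and let $D=D_n\ge K$ be arbitrary.*

*(1) Estimation: suppose that $S$ is known and that $X_S$ is deterministic with full column rank. Fix $j\in S$, a unit vector $a\in\mathbb R^K$ and $t>0$. Put $\mathrm{se}^2=\{(X_S^TX_S)^{-1}\}_{jj}\,a^TVa$. Every sequence of estimators $T_n$ satisfies*

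$$\limsup_{n\to\infty}\ \inf_{\Sigma\in\mathcal C,\,B}P\big(|T_n-a^TB_j|\le t\rho_n^{1/2}\mathrm{se}\big)\le P\{|\mathcal N(0,1)|\le t\}.$$

*Here $B$ has support $S$, and $\min_{k\in S}\|B_k\|_V$ may be required to exceed any prescribed sequence.*

*(2) Selection: suppose that $p\to\infty$ and $\log p=o(n)$. Let $X$ be deterministic with $\max_j\|X_j\|^2\le\{1+o(1)\}n$, or let it have independent $\mathcal N(0,1)$ entries that are independent of $E$. For $0<\varepsilon<2$, every selector $\tilde S$ satisfies $\inf P(\tilde S=S)\to0$. The infimum is over $\Sigma\in\mathcal C$ and over $B$ with a single non-zero row, for which*

$$n\|B_j\|_V^2\ge(2-\varepsilon)\rho_n\log p.$$

Theorem 2 holds along every sequence of models satisfying its assumptions. It therefore attains the bound in part (1), and $\rho_n$ is the exact minimax variance factor. Part (2) shows that Assumption 4 allows signals of the smallest possible order, up to a factor that may diverge arbitrarily slowly.

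### 3.2 The sharp selection threshold

For isotropic Gaussian designs, the constant 2 can also be attained. We combine the refit with the two-stage scheme of Ndaoud & Tsybakov (2020).

Run Steps 1 and 2 of Section 2.3 on the first $n_0$ curves to obtain $\tilde B$. On the other curves, form for each $j$ the responses $y_i-\sum_{k\ne j}x_{ik}\Phi\tilde B_k$, and compute their refit $(\check B_j,\check V_j)$ on $\{j\}$. With $\check X_j$ the $j$th predictor on these curves, select

$$\check S=\big\{j:\ \|\check X_j\|\,\|\check B_j\|_{\check V_j}>(1+\varepsilon/2)\sqrt{2\log p}\,\big\}.$$

**Theorem 4 (Sharp selection).** *Let $X$ have independent $\mathcal N(0,1)$ entries that are independent of $E$. Suppose that $p\to\infty$ and that Assumptions 2 and 3 hold. Let $n/n_0\to\infty$ so slowly that*

$$L=o(n_0),\qquad n_0\lambda^2/\log p\to\infty,\qquad (n/n_0)^{1/2}s\lambda^2\to0.$$

*If, for a fixed $\varepsilon>0$,*

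$$\min_{j\in S}\|B_j\|_V\ge(1+\varepsilon)(\rho_n/n)^{1/2}\big(\sqrt{2\log p}+\sqrt{2\log s}\big),$$

*then $P(\check S=S)\to1$, and the refit on $\check S$ satisfies the conclusions of Theorems 1 and 2.*

When $\log s=o(\log p)$, Theorems 3 and 4 meet at $\|B_j\|_V^2=2\rho_n\log p/n$.

## 4 Discussion

For Gaussian errors made of white noise and a component of low effective rank, estimating the covariance costs the factor $\rho(D/n)$ in the worst case. This factor grows only like $\frac12\sqrt{D/n}$. In the least favourable covariance, the part of the factor orthogonal to the basis has strength $\sqrt{D/n}$, exactly where principal components stop detecting it.

The results have several limitations. Gaussianity is an assumption that Chen et al. (2016) do not make, and our estimator modifies theirs. The tuning parameters are specified by rates, and we have not studied finite-sample performance. The selection constant is shown to be sharp only for isotropic Gaussian designs with $\log s=o(\log p)$. Finally, the lower bounds use a rough eigenfunction, so smaller factors may be possible over classes with smooth eigenfunctions.

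## Supporting information

### S1 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{2,1}$ is the sum of the row norms. The constant $C$ may change from line to line. An event holds *at speed $N$* if its complement has probability at most $e^{-c_0N}$, for some $c_0>0$ and all large $n$.

We use three standard Gaussian bounds (Davidson & Szarek, 2001; Vershynin, 2018). Let $H$ be an $a\times b$ standard Gaussian matrix and $g$ a standard Gaussian vector.

**(G1)** If $a\ge b$, all singular values of $H$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

**(G2)** For bounded $T\subset\mathbb R^a$, with probability at least $1-e^{-t^2/2}$,

$$\sup_{y\in T}\|H^Ty\|\le C\Big\{\mathbb E\sup_{y\in T}g^Ty+(\sqrt b+t)\sup_{y\in T}\|y\|\Big\}.$$

**(G3)** If $y\in\mathbb R^N$ is centred Gaussian with covariance at most $I/N$, and $0<t\le1$, then

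$$P\big(\big|\|y\|^2-\mathbb E\|y\|^2\big|>t\big)\le2e^{-Nt^2/C}.$$

### S2 The estimated subspaces

**Lemma 1.** *Let Assumption 3 hold, and let $N\le n$ with $L=o(N)$. Let $\Sigma'=\Sigma+\Phi R\Phi^T$, where $R$ is deterministic and $0\preceq R\preceq o(\rho_n)V$. Construct (4) from $N$ independent $\mathcal N(0,\Sigma')$ curves, and evaluate (3) under $\Sigma'$. For each $\varepsilon>0$, at speed $N$,*

$$V_{\mathcal M_0}\preceq C\rho(D/N)V,\qquad V_{\mathcal M_1}\preceq(1+\varepsilon)\rho(D/N)V.$$

*Proof.* If $D-K\le L$, both matrices equal $V+R$. Otherwise, scale so that $\sigma=1$ and put

$$c=(D-K-L)/N,\qquad r=\sqrt c,\qquad \tau=1+r\asymp\rho(D/N).$$

Fix $\eta\in(0,1]$; constants may depend on $\eta$. In this proof, random inequalities hold at speed $N$. A random $o(1)$ is smaller than any fixed positive number at speed $N$. Since $K$ is fixed, a finite net reduces the problem to bounding $a^TV_{\mathcal M}a$ for one deterministic $a$ with $a^TVa=1$.

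*Step 1: reduction.* Rotate $\Phi_\perp$ so that $\Phi_\perp^TG\Phi_\perp=\Theta=\operatorname{diag}(\theta_l)$, with decreasing entries. Put $\omega_l=1+\theta_l$ and $\Omega=I+\Theta$. Block subscripts 1 and 2 refer to the first $L$ coordinates and to the rest. Because $\theta_l\le\nu_l$ and $d_n=o(L)$,

$$\|\Theta_2\|\le\rho_nd_n/L=o(\tau),\qquad \operatorname{tr}\Theta_2\le\rho_nd_n=o(N\tau). \tag{6}$$

Let $q$ be the population coefficient of $a^Tz$ on $u$, and put $w=\Phi a-\Phi_\perp q$. Then $w^T\Sigma w=1$ and $\Phi_\perp^T\Sigma w=0$, so $q=\Phi_\perp^TGw$. The columns of $G^{1/2}\Phi_\perp$ are orthogonal with squared norms $\theta_l$. Hence $q_l=0$ when $\theta_l=0$, and Bessel's inequality gives $\sum_{\theta_l>0}q_l^2/\theta_l\le w^TGw$. Adding $\|q\|^2\le\|w\|^2$ shows that

$$\Omega^{1/2}q=\Theta^{1/2}b\quad\text{for some }b=(b^{(1)},b^{(2)})\text{ with }\|b\|\le1.$$

The sample can now be written as

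$$U/\sqrt N=(F\Omega_1^{1/2},\ \Xi\Omega_2^{1/2}),\qquad \zeta:=Za/\sqrt N=F\Theta_1^{1/2}b^{(1)}+f_0+\delta .$$

Here $F=(f_1,\dots,f_L)$, $\Xi$ and $f_0$ have independent $\mathcal N(0,1/N)$ entries. The vector $\delta$ is the sum of $\Xi\Theta_2^{1/2}b^{(2)}$ and the noise due to $R$. By (6) and (G3), $\|\delta\|=o(\tau^{1/2})$.

For $v\in\mathbb R^N$, the coefficient $U^Tv/\sqrt N$ gives, in (3), the variance

$$\mathcal R(v)=1+a^TRa+\|\Omega_1F^Tv-\Theta_1^{1/2}b^{(1)}\|^2+\|\Omega_2\Xi^Tv-\Theta_2^{1/2}b^{(2)}\|^2. \tag{7}$$

We shall construct $v$ with $U^Tv\in\mathcal M_1$ and $\mathcal R(v)\le\rho(c)+\eta+o(\tau)$.

*Step 2: the bulk of the spectrum.* Put $M_0=\Xi\Omega_2\Xi^T$ and $M=UU^T/N=F\Omega_1F^T+M_0$. By (6) and (G2),

$$\|M_0-\Xi\Xi^T\|=o(\tau),\qquad\|\Xi\Omega_2^2\Xi^T-M_0\|=o(\tau^2). \tag{8}$$

By (G1), the spectrum of $M_0$ lies in $\mathcal J=[c-3\tau,\xi_*]$, where $\xi_*=\tau^2+\eta\tau/16$. On this interval, $|t-c|\le3\tau$.

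Let $\mu_c$ be the Marchenko–Pastur law with mean and variance $c$. It is supported in $\mathcal J$. Its Cauchy transform $m(\xi)=\int(\xi-t)^{-1}d\mu_c(t)$ satisfies $\xi=1/m+c/(1-m)$.

Call a function *regular* if it is bounded by $C$ and $(C/\tau)$-Lipschitz on $\mathcal J$. Uniformly over regular $\psi$,

$$N^{-1}\operatorname{tr}\psi(M_0)=\int\psi\,d\mu_c+o(1). \tag{9}$$

To prove (9), extend $\psi$ by constants outside $\mathcal J$. By (8) and Weyl's inequality, we may replace $M_0$ by $\Xi\Xi^T$. Rescale by $t\mapsto(t-c)/\tau$ and take any subsequence on which $c$ converges in $[0,\infty]$. The empirical spectral law and $\mu_c$ then have the same weak limit in probability. This is a point mass if $c\to0$, the law of Marchenko & Pastur (1967) if the limit is finite and positive, and the semicircle law if $c\to\infty$ (Bai & Yin, 1988). The supremum of the errors in (9) therefore has mean $o(1)$. Changing one row of $\Xi$ changes $\Xi\Xi^T$ by rank at most two, and so changes this supremum by $O(1/N)$. The bounded differences inequality gives speed $N$.

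We also need the following fact. If $A_l$ and $A_l'$ are $N\times N$ matrices that depend only on $\Xi$ and have norm at most $C$, then

$$\big\|(f_k^TA_k^TA_l'f_l)_{0\le k,l\le L}-\operatorname{diag}\{N^{-1}\operatorname{tr}(A_l^TA'_l)\}\big\|=o(1). \tag{10}$$

Indeed, for unit vectors $x$ and $x'$, the sums $\sum_kx_kA_kf_k$ and $\sum_lx'_lA'_lf_l$ are jointly Gaussian given $\Xi$, each with covariance at most $CI/N$. Apply (G3) to their sum and difference. Then take a union bound over nets of size $9^{L+1}=e^{o(N)}$.

*Step 3: an ideal vector.* Put $\alpha=1/(1+2r)$. Call $l\le L$ *strong* if $\theta_l>2r+\eta$, and *weak* otherwise. For strong $l$, define

$$\xi_l=\omega_l+c+c/\theta_l,\qquad k_l(t)=\frac{\omega_l}{\xi_l-t}.$$

These are the usual outlier locations and eigenvector resolvents (Paul, 2007; Benaych-Georges & Nadakuditi, 2012). We have $\omega_l\ge\tau$ and $\xi_l-\tau^2=(\theta_l-r)^2/\theta_l\ge\theta_l/4\ge\eta\omega_l/8$. Therefore

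$$\xi_l-\xi_*\ge\eta\omega_l/16. \tag{11}$$

The identity $m(\xi_l)=1/\omega_l$ and its derivative in $\theta_l$ give $\int k_l\,d\mu_c=1$ and $\int k_l^2\,d\mu_c=\theta_l^2/(\theta_l^2-c)$. Since $tk_l=\xi_lk_l-\omega_l$, it follows that

$$\int tk_l\,d\mu_c=\frac{c\omega_l}{\theta_l},\qquad\int tk_l^2\,d\mu_c=\frac{c\omega_l^2}{\theta_l^2-c}. \tag{12}$$

For weak $l$, set $g_l=\alpha$ and $\psi_l=\alpha\sqrt{\theta_l}$. For strong $l$, set

$$g_l=1/\omega_l,\qquad\psi_l=\sqrt{\theta_l}\,\{\alpha+(g_l-\alpha)k_l\}.$$

In the strong case, $\psi_l=\sqrt{\theta_l}\{g_l+(g_l-\alpha)(k_l-1)\}$ and $|g_l-\alpha|\le1/\tau$. On $\mathcal J$, (11) gives

$$|k_l(t)-1|=\frac{|t-c-c/\theta_l|}{\xi_l-t}\le\frac{C\tau}{\omega_l},\qquad|k_l'(t)|\le\frac C{\omega_l}.$$

Thus $k_l$, $\tau^{1/2}\psi_l$ and $t/\tau^2$ are regular, uniformly in $l$. Define

$$v_0=\alpha f_0+\sum_{l\le L}b_l\psi_l(M_0)f_l.$$

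By (9) and (10), $\|v_0\|\le C\tau^{-1/2}$ and

$$\big\|F^Tv_0-(g_l\sqrt{\theta_l}\,b_l)_{l\le L}\big\|=o(\tau^{-1/2}),\qquad v_0^TM_0v_0=\alpha^2c+\sum_{l\le L}b_l^2\int t\psi_l^2\,d\mu_c+o(\tau). \tag{13}$$

*Step 4: moving into $\mathcal M_1$.* Let $P$ be the spectral projection of $M$ for eigenvalues at most $\xi_*$. Since $M_0\preceq\xi_*I$, at most $L$ eigenvalues of $M$ exceed $\xi_*$. Hence $U^T(I-P)$ has range in $\mathcal M_0$, and

$$Pv=\alpha P\zeta\quad\text{implies}\quad U^Tv\in\mathcal M_1. \tag{14}$$

Because $M\succeq M_0$, we have

$$\|PF\Omega_1F^T\|\le\|P(M-cI)\|+\|M_0-cI\|\le6\tau.$$

As $F^TF=I+o(1)$, this gives $\|PF\Omega_1\|\le C\tau$, however large the $\theta_l$ are.

Let $T$ have columns $k_l(M_0)f_l$ for strong $l$. Let $J$ consist of the corresponding columns of $I_L$, and let $\Lambda$ and $\Omega_+$ be diagonal with the corresponding entries $\xi_l$ and $\omega_l$. If there are no strong indices, the terms involving $T$ below are absent.

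By (9) and (10), $\|T\|\le C$ and $\Delta:=F^TT-J$ has norm $o(1)$. The definition of $k_l$ gives

$$MT-T\Lambda=F\Omega_1\Delta.$$

Multiplying by $P$ gives a Sylvester equation, as in Davis & Kahan (1970). Its solution is

$$PT=-\int_0^\infty e^{-x(\xi_*I-M)}PF\Omega_1\Delta\,e^{-x(\Lambda-\xi_*I)}\,dx.$$

The first exponential is a contraction on the range of $P$. By (11),

$$\|e^{-x(\Lambda-\xi_*I)}\Omega_+^{1/2}\|\le Cx^{-1/2}e^{-x\eta\tau/32}.$$

Integration gives

$$\|PT\Omega_+^{1/2}\|=o(\tau^{1/2}),\qquad\|PT\|=o(1). \tag{15}$$

Now

$$v_0-\alpha\zeta=-\alpha\delta+T\big((g_l-\alpha)\sqrt{\theta_l}\,b_l\big)_{l\text{ strong}}.$$

By (15), $v_1=v_0-P(v_0-\alpha\zeta)$ is within $o(\tau^{-1/2})$ of $v_0$. It satisfies $Pv_1=\alpha P\zeta$.

Also $J^TF^T(I-P)T=I+o(1)$. By (13), we can therefore choose $y$ with $\|y\|=o(\tau^{-1/2})$ such that $v=v_1+(I-P)Ty$ satisfies

$$\omega_lf_l^Tv=\sqrt{\theta_l}\,b_l\quad\text{exactly, for every strong }l.$$

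This $v$ has $U^Tv\in\mathcal M_1$ by (14), and $\|v-v_0\|=o(\tau^{-1/2})$.

*Step 5: the variance.* The strong coordinates of the first norm in (7) vanish, and the weak ones have $\omega_l\le2\tau$. In the second norm, $\|\Omega_2\Xi^T\|\le C\tau$ and $\|\Theta_2^{1/2}b^{(2)}\|=o(\tau^{1/2})$. By (8) and (13),

$$\mathcal R(v)=(1-\|b^{(1)}\|^2)(1+\alpha^2c)+\sum_{l\le L}b_l^2h_l+o(\tau), \tag{16}$$

where

$$h_l=1+\alpha^2c+\theta_l(1-\omega_lg_l)^2+\int t\psi_l^2\,d\mu_c.$$

Note that $\rho(c)=1+\alpha c\ge1+\alpha^2c$ and $1-\alpha\omega_l=-\alpha(\theta_l-2r)$. For weak $l$, we obtain

$$h_l-\rho(c)=\alpha^2(\theta_l-r)^2(\theta_l-2r)\le\eta.$$

For strong $l$, (12) gives

$$\int t\psi_l^2\,d\mu_c=\alpha^2c\Big\{\theta_l-2(\theta_l-2r)+\frac{\theta_l(\theta_l-2r)^2}{\theta_l^2-c}\Big\},$$

and hence

$$h_l-\rho(c)=-\frac{\alpha^2r^3(\theta_l-2r)(2\theta_l-r)}{\theta_l^2-r^2}\le0.$$

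Thus $\mathcal R(v)\le\rho(c)+\eta+o(\tau)$. Since $\rho(c)\le\rho(D/N)$ and $\eta$ is arbitrary, the bound for $\mathcal M_1$ follows.

For $\mathcal M_0$, repeat Steps 3 and 4 with $\alpha=0$ and $\eta=1$. Those steps used only $0\le\alpha\le1/\tau$. Now $Pv=0$, so $U^Tv\in\mathcal M_0$. Equation (16) still holds, and every $h_l$ is at most $C\tau$. ∎

**Lemma 2.** *Let Assumption 3 hold. Suppose that model (1) holds for $n-o(n)$ curves, with errors $\mathcal N(0,\Sigma')$ as in Lemma 1. Let $X_S$ be deterministic with full column rank $s=o(n)$. For the refit on $S$, put $V_*=\hat W^T\Sigma'\hat W$. Then*

$$(X_S^TX_S)^{1/2}(\hat B_S-B_S)V_*^{-1/2}$$

*is a standard Gaussian matrix independent of $(V_*,\hat V)$. For each $\varepsilon>0$, at speed $n'$,*

$$V\preceq V_*\preceq(1+\varepsilon)\rho_nV,\qquad(1-\varepsilon)V_*\preceq\hat V\preceq(1+\varepsilon)V_*.$$

*Proof.* The rows of $O^TY=O^TE$ are independent $\mathcal N(0,\Sigma')$ vectors, and they are independent of $X_S^TE$. Since $\Phi^T\hat W=I$,

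$$\hat B_S-B_S=(X_S^TX_S)^{-1}X_S^TE\hat W.$$

This proves the first claim.

Condition on $\mathcal M_1$, whose dimension is at most $L+K=o(n')$. Standardize both $\Psi^Tu$ and $e$ in (2). On the reserved curves, they form independent standard Gaussian matrices $H$ and $e$. Let $P_H$ be the projection on $\operatorname{col}(H)$. In these coordinates,

$$0\preceq V_*-I=e^TH(H^TH)^{-2}H^Te\preceq\frac{2}{n'}\,e^TP_He,$$

where the last inequality holds at speed $n'$ by (G1). The matrix $\hat V$ equals $e^T(I-P_H)e/n'$, up to a factor $1+o(1)$. By (G3), both $V_*$ and $\hat V$ are within any fixed distance of $I$ at speed $n'$.

In the original coordinates, $I$ corresponds to $V_{\mathcal M_1}\succeq V$. Lemma 1 with $N=n-o(n)$ completes the proof, because $\rho(D/N)/\rho_n\to1$. ∎

### S3 The selection algorithm

Let $V_0=V_{\mathcal M_0}$ for the subspace in Step 1 of Section 2.3.

**Lemma 3.** *Under Assumptions 1–3, the following hold with probability tending to one.*

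*(a) Step 2 stops, with $V_0/2\preceq A\preceq3V_0$ and $\sum_j\|\tilde B_j-B_j\|_{V_0}^2\le Cs\lambda^2$.*

*(b) If $\min_{j\in S}\|B_j\|_{V_0}/\lambda\to\infty$ in probability, then Step 3 stops after $O(\log(2s))$ iterations, and $\hat S=S$.*

*Proof.* Condition on the first half of the sample. The algorithm is equivariant under linear changes of coordinates in $\mathbb R^K$, so we may take $V_0=I$. Put $\delta_n=(\log(2p)/n)^{1/2}$. Then $\delta_n=o(\lambda)$ and $s\delta_n^2\to0$.

By (2), $\bar X=(I-P_H)X^{(2)}$ and $\bar Z=\bar XB+\bar e$, where $\bar e=(I-P_H)e$. Here $H$ and $e$ are independent standard Gaussian matrices, and $H$ has at most $L$ columns. All bounds below hold with probability tending to one.

Apply (G1), and apply (G2) with $t=n^{1/4}$ to the set

$$T=\{X^{(2)}v:\ \|X^{(2)}v\|\le\sqrt n,\ \delta_n\|v\|_1\le c_1\}.$$

This gives $\sup_{y\in T}\|P_Hy\|\le C\{c_1+o(1)\}\sqrt n$, which is at most $\sqrt n/2$ for a small constant $c_1$. By homogeneity, for all $v$,

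$$\|X^{(2)}v\|\le2\|\bar Xv\|+\sqrt n\,\delta_n\|v\|_1/c_1.$$

Combine this with Assumption 1, square, and sum over the columns of a $p\times K$ matrix $\Delta$. Minkowski's inequality gives

$$\|\Delta\|_F^2\le C\big\{\|\bar X\Delta\|_F^2/n_2+\delta_n^2\|\Delta\|_{2,1}^2\big\}. \tag{17}$$

Gaussian tail bounds also give $\max_j\|\bar X_j^T\bar e\|/n_2=o_p(\lambda)$ and $\bar e^T\bar e/n_2=I+o_p(1)$.

(a) Projecting out $\bar X_S$ removes the signal and only $s=o(n)$ dimensions of noise. Hence the initial $A$ satisfies $A\succeq I/2$.

For any $A\succeq I/2$, put $\Delta=(\tilde B-B)A^{-1/2}$. Comparing (5) at $\tilde B$ and at $B$ gives the usual group lasso inequality (Lounici et al., 2011),

$$\frac{\|\bar X\Delta\|_F^2}{2n_2}+\frac\lambda2\|\Delta\|_{2,1}\le2\lambda\sqrt s\,\|\Delta\|_F.$$

With (17), this yields

$$\|\Delta\|_F^2+\|\bar X\Delta\|_F^2/n_2\le Cs\lambda^2=o(1),$$

simultaneously for all such $A$. The residual matrix is $\bar e-\bar X\Delta A^{1/2}$. Thus $\|A^{-1/2}(\tilde A-I)A^{-1/2}\|=o_p(1)$ uniformly in $A$, and in particular

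$$I-A/10\preceq\tilde A\preceq I+A/10.$$

The updated matrix is therefore at least $I/2$ and has norm at most $0.5+0.55\|A\|$. The stopping rule is met once $\|A\|\le5/3$, which happens after finitely many steps. Whenever the rule is met, $A\preceq2I+A/5$, so $A\preceq3I$. This proves (a).

(b) We use a contraction argument in the manner of Zhang (2013). Change coordinates again so that $A=I$. By (a), this changes norms by bounded factors.

Let $B^o$ be the least squares fit of $\bar Z$ on $\bar X_S$, padded with zeros. Fix a small $\eta\le1/4$. Gaussian tail bounds, (17) and the signal condition give

$$\max_{j\notin S}\|\bar X_j^T(\bar Z-\bar XB^o)\|/n_2\le\eta\lambda,\qquad\min_{j\in S}\|B_j^o\|\ge(\gamma+1/\eta)\lambda.$$

For the current weights, define

$$F_1=\{j\in S:w_j>0\},\qquad F_2=\{j\notin S:w_j<\lambda/2\},\qquad\Pi=|F_1|+\eta^2|F_2|.$$

Initially $\Pi=s$. Suppose that $\Pi\le s$, and write the next iterate as $B^o+\Delta$. Comparing (5) at this point and at $B^o$ gives

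$$\frac{\|\bar X\Delta\|_F^2}{2n_2}+\frac\lambda4\|\Delta_{(S\cup F_2)^c}\|_{2,1}\le\lambda\|\Delta_{F_1}\|_{2,1}+\eta\lambda\|\Delta_{F_2}\|_{2,1}\le\lambda\sqrt\Pi\,\|\Delta\|_F.$$

Hence $\|\Delta\|_{2,1}\le(5+1/\eta)\sqrt s\,\|\Delta\|_F$. For large $n$, (17) then gives $\|\Delta\|_F^2\le C\lambda^2\Pi$, with $C$ independent of $\eta$.

An index in the new $F_1$ has $\|\Delta_j\|>\lambda/\eta$. An index in the new $F_2$ has $\|\Delta_j\|>\gamma\lambda/2$. The new value of $\Pi$ is therefore at most $C\eta^2(1+4/\gamma^2)\Pi$, which is at most $\Pi/2$ for small $\eta$.

A non-zero $\Pi$ is at least $\eta^2$, so $\Pi=0$ after $O(\log(2s))$ iterations. All later iterates equal $B^o$. The algorithm cannot stop at any other point, because equal successive iterates have equal values of $\Pi$. ∎

### S4 Proofs of Theorems 1, 2 and 4

*Proof of Theorems 1 and 2.* Lemma 1 with $N=\lfloor n/2\rfloor$ and $R=0$ gives $V_0\preceq C\rho_nV$. Assumption 4 and Lemma 3(b) then give $P(\hat S=S)\to1$. On this event, our estimator equals the refit on $S$, to which Lemma 2 applies.

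For that refit, the statistic in Theorem 2(2) is exactly standard normal if $\hat V$ is replaced by $V_*$. Parts (2) and (3) follow from Lemma 2 and Slutsky's lemma.

Assumptions 1 and 2 give $(X_S^TX_S)^{-1}\preceq CI/n$. The largest norm among $s$ standard Gaussian vectors in $\mathbb R^K$ is $O_p\{(\log(2s))^{1/2}\}$. Together with Lemma 2, these facts prove Theorem 1. ∎

*Proof of Theorem 4.* With probability tending to one, an $N\times p$ standard Gaussian matrix $H$ satisfies

$$N^{-1/2}\|Hv\|\ge\|v\|/4-9(\log p/N)^{1/2}\|v\|_1\quad\text{for all }v$$

(Raskutti et al., 2010). With (G3), this verifies Assumption 1 for the first $n_0$ curves and for the full sample. Lemmas 1 and 3(a), at sample size $n_0$, give with probability tending to one

$$\sum_k(\tilde B_k-B_k)(\tilde B_k-B_k)^T\preceq Cs\lambda^2(n/n_0)^{1/2}\rho_nV=o(\rho_n)V. \tag{18}$$

Condition on the first $n_0$ observations and on $\check X_j$. The responses used for predictor $j$ follow a one-predictor model with coefficient $B_j$. Its errors are independent $\mathcal N(0,\Sigma+\Phi R_j\Phi^T)$ vectors, where $R_j$ is the sum in (18) without its $j$th term.

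Lemma 2 holds for every sequence of matrices obeying the bound in (18). It therefore holds uniformly over such matrices. Since $\log p=o(n')$, its inequalities hold for all $j$ simultaneously, with probability tending to one.

Write $\|\check X_j\|(\check B_j-B_j)=V_{*j}^{1/2}Z_j$, where each $Z_j$ is standard Gaussian. Union bounds give

$$\max_{j\le p}\|Z_j\|\le\sqrt{2\log p}+O_p(1),\qquad\max_{j\in S}\|Z_j\|\le\sqrt{2\log s}+O_p(1).$$

Also $\|\check X_j\|^2/n\to1$ in probability, uniformly in $j$. The statistics defining $\check S$ are therefore at most $\{1+o_p(1)\}\sqrt{2\log p}$ outside $S$, and at least $\{1+\varepsilon-o_p(1)\}\sqrt{2\log p}$ on $S$. Thus $P(\check S=S)\to1$. The remaining conclusions follow from Lemma 2 as before, conditionally on $X$. ∎

### S5 Proof of Theorem 3

Put $m=D-K$. Passing to subsequences, we may suppose that $m/n$ is either bounded away from zero or tends to zero. In the first case, put $r=(m/n)^{1/2}$ and draw $h\sim\mathcal N\{0,(mn)^{-1/2}I_m\}$. In the second case, put $r=0$ and $h=0$. For a unit vector $a\in\mathbb R^K$, set

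$$A^2=n(1+r),\qquad g=A\Phi a+\Phi_\perp h,\qquad\Sigma=I+gg^T,\qquad\mathcal I=\frac{1+2r}{1+r}.$$

Then $V=I+A^2aa^T/(1+\|h\|^2)$. Since $(1+\|h\|^2)/(1+r)\to1$ in probability,

$$\rho_n\,a^TVa=\{1+o_p(1)\}A^2/\mathcal I. \tag{19}$$

Write $E=fg^T+\Xi$, where $f\in\mathbb R^n$ and $\Xi$ are independent and standard Gaussian. We consider coefficient matrices with $X(B-B^0)=Ava^T$, where $B^0$ is known and $v\in\mathbb R^n$. The data are then a function of $(f+v,U)$, where $U=E\Phi_\perp$, and of the independent ancillary matrix $\Xi\Phi$. We allow procedures to use all of these variables. Let $P_v$ be their law after averaging over $h$, and let $\pi$ be the density of $(f,U)$.

*Likelihood expansion.* We claim that, for deterministic $v\ne0$ with $\|v\|^2=o(n)$,

$$\log\frac{\pi(f+v,U)}{\pi(f,U)}=\mathcal S^Tv-\frac{\mathcal I}2\|v\|^2+o_p(\|v\|+\|v\|^2),\qquad\frac{\mathcal S^Tv}{\mathcal I^{1/2}\|v\|}\xrightarrow{\mathcal D}\mathcal N(0,1), \tag{20}$$

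where $\mathcal S$ does not depend on $v$. If $r=0$, this is exact with $\mathcal S=-f$.

Otherwise, given $f$, the $m$ columns of $U$ are independent $\mathcal N(0,C_f)$ vectors, where $C_f=I+ff^T/\sqrt{mn}$. Write them as $C_f^{1/2}\eta_k$, with $\eta_k$ standard Gaussian. Define

$$H=C_f^{-1/2}(C_{f+v}-C_f)C_f^{-1/2},\qquad H_1=\frac{C_f^{-1/2}(fv^T+vf^T)C_f^{-1/2}}{\sqrt{mn}},\qquad\tilde H=I-(I+H)^{-1}.$$

The log-likelihood ratio in (20) equals

$$-f^Tv-\frac{\|v\|^2}2+\frac12\sum_{k=1}^m(\eta_k^T\tilde H\eta_k-\operatorname{tr}\tilde H)+\frac m2\{\operatorname{tr}\tilde H-\log\det(I+H)\}. \tag{21}$$

Since $\|f\|^2/n\to1$ in probability and $f^Tv=O_p(\|v\|)$,

$$\frac m2\|H_1\|_F^2=\frac{(f^TC_f^{-1}f)(v^TC_f^{-1}v)+(f^TC_f^{-1}v)^2}n=\Big\{\frac r{1+r}+o_p(1)\Big\}\|v\|^2. \tag{22}$$

Moreover, $\|H-H_1\|_F\le\|v\|^2/\sqrt{mn}$. It follows that $\|H\|_F=O_p(\|v\|/\sqrt m)=o_p(1)$ and $\|\tilde H-H_1\|_F=o_p(\|v\|/\sqrt m)$.

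A Taylor expansion in the eigenvalues of $H$ shows that the last term of (21) is $-\{1+o_p(1)\}m\|H\|_F^2/4$. By (22), this is $-\{r/(1+r)+o_p(1)\}\|v\|^2/2$.

Replacing $\tilde H$ by $H_1$ in the centred sum changes it by $o_p(\|v\|)$, because the change has conditional variance $m\|\tilde H-H_1\|_F^2/2$. The resulting sum is linear in $v$. Given $f$, it is a combination of two independent centred $\chi_m^2$ variables, with variance (22). After division by $\|v\|$, it is therefore asymptotically normal and independent of $f^Tv/\|v\|$. Since $1+r/(1+r)=\mathcal I$, this proves (20).

*Part (1).* Let $d$ be the column of $(X_S^TX_S)^{-1}$ indexed by $j$, so that $\|X_Sd\|^2=d_j$. For $x\in\mathbb R$, take

$$B_S(x)=B_S^0+xA(\mathcal Id_j)^{-1/2}da^T.$$

The corresponding $v$ is linear in $x$ and has $\mathcal I\|v\|^2=x^2$. By (20), these experiments are locally asymptotically normal with unit information.

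The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) states that, in such experiments, any estimators $\hat x_n$ and any $t'>0$ satisfy

$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{x\in I}P_{v(x)}(|\hat x_n-x|>t')\ge P\{|\mathcal N(0,1)|>t'\}.$$

Apply this to $\hat x_n=(T_n-a^TB_j^0)/\{A(d_j/\mathcal I)^{1/2}\}$. By (19), the denominator is $\{1+o_p(1)\}\rho_n^{1/2}\mathrm{se}$. An infimum over $h$ is at most the average over $h$, so letting $t'\downarrow t$ proves the bound.

Finally, $V\preceq(1+A^2)I$ for every $h$. Any prescribed signal requirement is therefore met by taking the active rows of $B^0$ large enough.

*Part (2).* For a Gaussian design, the condition on the column norms holds with probability tending to one, and we condition on $X$.

Take $B^0=0$. Under hypothesis $j$, let the only non-zero row be $B_j=ba$, where

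$$b^2=\frac{(2-\varepsilon/2)A^2\log p}{n\mathcal I}.$$

Since $a$ is an eigenvector of $V$, we have $\|B_j\|_V^2=b^2/(a^TVa)$. By (19), the signal requirement holds with prior probability tending to one.

Hypothesis $j$ corresponds to $v_j=bX_j/A$. It satisfies $\|v_j\|^2=o(n)$ and $\mathcal I\|v_j\|^2/2\le\{1-\varepsilon/4+o(1)\}\log p$. Under $P_{v_j}$, the variable $\log(dP_{v_j}/dP_0)$ is the negative of the log-likelihood ratio in (20). Since (20) holds along every sequence of choices of $j$,

$$\max_jP_{v_j}\big(dP_{v_j}/dP_0>p^{1-\varepsilon/8}\big)\to0.$$

Consequently,

$$\frac1p\sum_{j=1}^pP_{v_j}(\tilde S=\{j\})\le o(1)+p^{-\varepsilon/8}\sum_{j=1}^pP_0(\tilde S=\{j\})\to0.$$

Discarding the values of $h$ that violate the signal requirement changes this average by $o(1)$. The infimum in the theorem therefore tends to zero. ∎
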